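\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{EC}{EC}
\newtheorem*{TC}{TC}
\newcommand{\E}{\mathcal E}
\newcommand{\Sc}{\mathcal S}

\title{The probability that the maximum likelihood estimate exists in paired comparison models: an approximation scheme and a sharp computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the maximum likelihood estimate exists and is unique in a paired comparison model with a fixed design, independent judgments and a smooth, symmetric, strictly log-concave noise density. For models with two or three options whose outcome probabilities are efficiently computable, we determine when this probability can be approximated with small relative error in randomized polynomial time. With two options this is always possible. In particular, the strongly connected orientations of any graph can be counted approximately. With three options there is a dichotomy. If an explicit condition on the noise and the tie parameter $d$ holds, there is a fully polynomial scheme for all designs. Otherwise, for $M$ comparisons and any $\delta>0$, approximation within a factor $\exp(M^{1-\delta})$ is NP-hard, even for bounded strengths. For logistic noise the condition is exactly $d\le\frac12\log2$. For Gaussian noise it fails for every $d>0$. Unless NP\,=\,RP, the same condition decides whether data can be efficiently simulated given that the estimate exists. The algorithms use the recent scheme of Chen and Liu for counting the common bases of two matroids.
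\end{abstract}

\section{Introduction}

The models of \citet{Th} and \citet{BT} explain the result of a paired comparison by the difference of two latent strengths and a random error. \citet{GD} and \citet{RK} added the option ``equal'', governed by a tie parameter $d$. The parameters are usually estimated by maximum likelihood, but the maximizer need not exist. We call the data \emph{evaluable} if it exists and is unique.

For two options and logistic noise, \citet{Ford} showed that evaluability means strong connectivity of the graph of wins. \citet{G23} extended this to strictly log-concave densities. For three options they gave sufficient conditions which include those of \citet{Dav} and \citet{OM}. A necessary and sufficient condition followed in \citet{G25}, and \citet{SHR} give a criterion for general categorical responses. Evaluability of a given data set is therefore well understood.

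\citet{G23} also asked how often random data are evaluable, and how well simple conditions reflect this frequency. Much less is known here. \citet{BR} and \citet{HXC} give conditions under which the probability tends to one. In sparse designs, however, it can be exponentially small, and then direct simulation fails. In one setting of \citet{G23}, two of $10^8$ simulated data sets were evaluable, although there were only eight objects. The same obstacle arises in a parametric bootstrap, since the distribution of the estimator is defined only conditionally on its existence.

We determine when this obstacle can be removed. With two options, the probability of evaluability can be approximated with any relative error, and evaluable data can be sampled, in polynomial time for every design. With three options the answer depends on one condition on the model, which we call TC.
\begin{itemize}
\item If TC holds, the same algorithmic results are true. Moreover, the probability of evaluability is within a constant factor of the probability of strong connectivity. This holds for all strengths and all designs with $n\ge3$ objects and at least $n$ comparisons.
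\item If TC fails, the two probabilities can differ by an exponential factor, and even a very rough approximation of the first is NP-hard.
\end{itemize}
The algorithmic statements assume that the outcome probabilities are efficiently computable. In the Rao--Kupper model the transition is at $d=\frac12\log2$, where two equally strong objects tie with probability $3-2\sqrt2\approx0.172$.

The simplest case is a classical counting problem. With two options and equal strengths, we are counting the strongly connected orientations of a graph. Their number is the value $T(0,2)$ of the Tutte polynomial \citep{LV}, which is \#P-hard to compute exactly \citep{JVW}. The methods of \citet{Kar} approximate the complementary probability, which gives no relative approximation when strong connectivity is rare. Schemes are known for all-terminal reliability \citep{GJ} and two-terminal reliability \citep{FFG}, but we know of no earlier scheme for $T(0,2)$ on all graphs.

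Our algorithms rest on the preprint of \citet{CL}, who approximate the number of common bases of two matroids and apply this, among other problems, to root-to-all reliability. We combine their theorem with a matroid construction of \citet{FT} and a gadget for ties. This deals with connectivity. With three options, evaluability also requires a cycle with more wins than ties. The analysis of this requirement produces the dichotomy, and it does not depend on the theorem of Chen and Liu.

Section \ref{model} describes the model. Section \ref{cond} introduces TC and compares the two probabilities. Section \ref{comp} contains the computational results, and Section \ref{sum} is a summary. The proofs are in the Appendices.

\section{The investigated model}\label{model}

There are $n\ge2$ objects with strengths $m_1,\dots,m_n$. The \emph{design} is a fixed loopless multigraph on the objects, and its $M$ edges are the comparisons.

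As in \citet{G23}, $\mathbb F$ is the set of three times continuously differentiable distribution functions $F$ with $0<F<1$ whose density $f$ is symmetric and strictly log-concave on $\mathbb R$. Let $F\in\mathbb F$. In a comparison of $i$ with $j$, put $x=m_i-m_j$. Object $i$ is judged ``worse'', ``equal'' or ``better'' with probabilities
\[
p_1(x)=F(-x-d),\qquad p_2(x)=F(x+d)-F(x-d),\qquad p_3(x)=F(x-d).
\]
We speak of a loss, a tie and a win of $i$. Different comparisons are independent.

The likelihood is the product of the probabilities of the observed results. With three options it is maximized over $d>0$ and the strengths, subject to $m_1=0$. With two options, $d=0$ is fixed. We write $\E$ for the event that the data are evaluable.

The data define a directed graph. A win of $i$ over $j$ gives the arc $i\to j$, and a tie gives both $i\to j$ and $j\to i$. We write $\Sc$ for the event that this graph is strongly connected.

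A \emph{cycle} is a simple cycle of the design together with a direction of traversal. Two comparisons of the same pair form a cycle of length two. The reverse of a cycle $C$ is $-C$. A cycle or path is \emph{passable} if each of its comparisons is a tie or a win in the direction of traversal. Its \emph{score} is then the number of wins minus the number of ties.

A step from $i$ to $j$ has \emph{size} $x=m_i-m_j$, and it is passable with probability $F(x+d)$. For $d>0$ define
\[
b(x)=\log\frac{F(x+d)}{F(-x+d)},\qquad
\psi(x)=\frac{p_3(x)-p_2(x)}{p_3(x)+p_2(x)}=2\,\frac{F(x-d)}{F(x+d)}-1 .
\]
For a cycle or path $C$ with steps $x_1,\dots,x_L$, put $b(C)=\sum b(x_l)$ and $\psi(C)=\sum\psi(x_l)$. Then
\begin{equation}\label{meaning}
b(C)=\log\frac{P(C\text{ is passable})}{P(-C\text{ is passable})},\qquad
\psi(C)=E(\text{score}\mid C\text{ is passable}).
\end{equation}

Since $F$ is log-concave, $f/F$ is decreasing. Let
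\[
\lambda=\lim_{x\to-\infty}f(x)/F(x)\in(0,\infty].
\]
The logistic function $F(x)=1/(1+e^{-x})$ has $\lambda=1$, and the Gaussian has $\lambda=\infty$. From $F(x-d)/F(x+d)=\exp(-\int_{x-d}^{x+d}f/F)$ and the definition of $b$ we get
\begin{equation}\label{limits}
\psi\text{ is increasing},\qquad \lim_{x\to-\infty}\psi(x)=2e^{-2\lambda d}-1,\qquad \lim_{x\to\infty}\frac{b(x)}x=\lambda .
\end{equation}

\section{Conditions for the existence and their probabilities}\label{cond}

With two options $\E=\Sc$, by Theorem 1 of \citet{G23}. With three options we need the following evaluability conditions.

\begin{EC} There is at least one tie. \end{EC}
\begin{EC} The event $\Sc$ occurs. \end{EC}
\begin{EC} There is a passable cycle with positive score. \end{EC}

\begin{theorem}[\citealp{G25}]\label{crit}
Let $F\in\mathbb F$. Data with three options are evaluable if and only if EC 1, EC 2 and EC 3 hold.
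\end{theorem}

Appendix \ref{A} includes a short proof for completeness. The conditions can be checked in polynomial time, EC 3 by the Bellman--Ford algorithm. EC 1 and EC 2 are the conditions SC 1 and SC 3 of \citet{G23}. Their condition SC 2 asks for a cycle consisting of wins only, and this can miss all evaluable data.

\begin{example}
Let the design be a single ring of $n\ge3$ comparisons. A tie and a cycle of wins cannot both occur, so SC 1--SC 3 never hold together. Yet data with one tie and $n-1$ wins in the same direction are evaluable.
\end{example}

We therefore compare $\E$ with the necessary condition $\Sc$. The outcome depends on the following tractability condition, which involves only $F$ and $d$.

\begin{TC}
For every finite sequence of real numbers with $\sum x_l=0$,
\[
\sum b(x_l)\ge0\quad\text{implies}\quad\sum\psi(x_l)\ge0 .
\]
\end{TC}

By (\ref{meaning}), TC says that if a cycle is passable in its more probable direction, then ties are expected on at most half of its steps.

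\begin{theorem}\label{when}
Let $F\in\mathbb F$ and $d>0$.
\begin{enumerate}
\item[(a)] TC holds if $\lambda d\le\frac12\log2$, and fails if $\lambda d\ge\log2$. For Gaussian $F$ it always fails.
\item[(b)] For logistic $F$, TC holds if and only if $d\le\frac12\log2$.
\item[(c)] In general, TC holds if and only if $\lambda<\infty$ and there is $\beta\ge0$ such that $\psi(x)\ge\beta\,(b(x)-\lambda x)$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ratio}
Let $F\in\mathbb F$ and $d>0$.
\begin{enumerate}
\item[(a)] If TC holds, then for every design with $M\ge n\ge3$ and all strengths,
\[
\frac{2F(d)-1}{28}\,P(\Sc)\le P(\E)\le P(\Sc).
\]
\item[(b)] If TC fails, there are $c>0$ and arbitrarily long ring designs, with strengths from a fixed finite set, for which $P(\E)\le e^{-cn}P(\Sc)$.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices \ref{A} and \ref{B}. By averaging, Theorem \ref{ratio}(a) also holds when the $M$ pairs are drawn at random before the judgments are made.

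\section{Computation of the probability of existence}\label{comp}

A \emph{fully polynomial randomized approximation scheme} (FPRAS) returns, with probability at least $3/4$, a value with relative error at most $\varepsilon$. An \emph{approximate sampler} draws from a distribution within total variation distance $\varepsilon$ of the target. Both must run in time polynomial in the input size and $1/\varepsilon$. We use the following result.

\begin{theorem}[\citealp{CL}]\label{CLthm}
There is an FPRAS for the number of common bases of two matroids on the same ground set, given by independence oracles.
\end{theorem}

The first algorithm needs no latent model.

\begin{theorem}\label{strong}
Let a design be given, with non-negative rational weights, written in binary, for the three results of each comparison. Let the weight of a data set be the product of the weights of its results. There is an FPRAS for the total weight of the data sets in $\Sc$. If this total is positive, there is an approximate sampler for these data sets, with probabilities proportional to their weights.
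\end{theorem}

\begin{corollary}\label{tutte}
For every rational $y\ge2$ there is an FPRAS for the Tutte polynomial of an arbitrary graph at $\bigl(\frac{y-2}{y-1},y\bigr)$. In particular, there is an FPRAS for the number of strongly connected orientations of a graph, and for the number of acyclic orientations of a planar graph.
\end{corollary}

We return to the latent model. Call $(F,d)$ \emph{computable} if, for rational $x$, each $p_k(x)$ can be approximated with relative error $2^{-r}$ by a fraction of binary integers, in time polynomial in $r$, $|x|$ and the bit length of $x$. The logistic and Gaussian models have this property for rational $d$, and also for $d=\frac12\log2$.

In the main theorem $(F,d)$ is fixed. The input is a design with rational strengths, and its size is its bit length plus $\max|m_i|$.

\begin{theorem}\label{main}
Let $F\in\mathbb F$ and $d\ge0$, and let $(F,d)$ be computable.
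\begin{enumerate}
\item[(a)] Suppose that there are two options ($d=0$), or that $d>0$ and TC holds. Then there is an FPRAS for $P(\E)$. When $P(\E)>0$, there is also an approximate sampler for the data conditioned on $\E$.
\item[(b)] Suppose that $d>0$ and TC fails. Then for every $\delta>0$ it is NP-hard to approximate $P(\E)$ within a factor $\exp(M^{1-\delta})$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the data conditioned on $\E$ within total variation distance $1/2$. Both statements hold even if no pair is compared twice and the strengths come from a finite set depending only on $F$ and $d$.
\end{enumerate}
\end{theorem}

The algorithms are given in Appendix \ref{C} and the hardness proof in Appendix \ref{D}. The factor in (b) is nearly optimal: for strengths from a fixed finite set, a positive $P(\E)$ is at least $e^{-O(M)}$. Table \ref{tab} lists the classical models.

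\begin{table}[h]\centering
\caption{Relative approximation of $P(\E)$ for computable $(F,d)$}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Noise & Two options & $0<d\le\frac12\log2$ & $d>\frac12\log2$\\\hline
Logistic & FPRAS & FPRAS & NP-hard\\\hline
Gaussian & FPRAS & NP-hard & NP-hard\\\hline
\end{tabular}
\end{table}

\section{Summary}\label{sum}

For computable models with two or three options and $F\in\mathbb F$, we have classified the complexity of approximating the probability of evaluability on fixed designs, and of simulating evaluable data. The connectivity requirement is always tractable. The difficulty comes from the cycle which keeps the estimate of $d$ finite. Under TC it changes the probability by at most a constant factor, on any design containing a cycle. Without TC it makes the problem NP-hard.

We have not tried to make the algorithms fast in practice. Models with more than three options are not covered. Neither are the models in which TC fails but the strengths are confined to a range too short for the construction in Appendix \ref{D}.

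\appendix

\section{Proofs of Theorems \ref{crit} and \ref{when}}\label{A}

\begin{proof}[Proof of Theorem \ref{crit}]
Assume EC 1--EC 3. Fix a value $L_0>0$ taken by the likelihood, and consider the parameters at which the likelihood is at least $L_0$. There every factor is at least $L_0$. As $p_2\le2df(0)$, EC 1 bounds $d$ away from zero. For a constant $K$, a win of $i$ over $j$ gives $m_j-m_i\le K-d$, and a tie gives $|m_j-m_i|\le K+d$. Summing along a cycle with positive score bounds $d$ from above. Summing along paths to and from object 1 then bounds the strengths. So the maximum is attained.

The functions $\log F(v)$ and $\log(F(v)-F(u))$, $u<v$, are strictly concave \citep{Pr,OM}. Hence two maximizers give the same arguments of $F$ in every factor. By EC 1 they have the same $d$, and by connectivity they have the same strengths.

Conversely, if EC 1 fails, decreasing $d$ decreases no factor. If EC 2 fails, some non-empty proper set of objects has no outgoing arc, and lowering its strengths by a common amount decreases no factor.

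Suppose EC 3 fails. Give weight $1$ to the arcs of wins and $-1$ to the arcs of ties. No closed walk has positive weight. So there is a potential $u$ with $u_1=0$ such that $u_i-u_j\ge1$ for each win of $i$ over $j$, and $|u_i-u_j|\le1$ for each tie. Moving $(m,d)$ in the direction $(u,1)$ decreases no factor. In all three cases there is no unique maximizer.
\end{proof}

\begin{lemma}\label{nonlin}
For $d>0$, the odd function $b$ is not linear.
\end{lemma}

\begin{proof}
Suppose $b(x)=cx$. Then $c>0$, since $b$ is strictly increasing. Put $q=e^{-cd}$ and $G_k=F(-2kd)$. Taking $x=(2k+1)d$ gives $G_k=q^{2k+1}(1-G_{k+1})$. Iterating, $\frac12=G_0=q-q^4+q^9-\cdots$. This contradicts Gauss's identity
\[
1+2\sum_{k\ge1}(-1)^kq^{k^2}=\prod_{k\ge1}\frac{1-q^k}{1+q^k}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{when}]
If $\lambda d\le\frac12\log2$, then $\psi\ge0$ by (\ref{limits}), so TC holds.

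If $\lambda d>\frac12\log2$, then $\psi(-x)<0$ for all large $x>0$. TC fails if one such $x$ satisfies
\begin{equation}\label{sub}
b(x)<\lambda x .
\end{equation}
Indeed, take $k$ steps of size $-x$ and one of size $kx$. For large $k$ we have $b(kx)-kb(x)>0$ by (\ref{limits}), while $k\psi(-x)+\psi(kx)<0$.

(a) For $\lambda=\infty$, (\ref{sub}) is trivial. For finite $\lambda$ with $\lambda d\ge\log2$, and $x\ge d$,
\[
b(x)<-\log F(d-x)\le\log2+\lambda(x-d)\le\lambda x .
\]

(b) Here $b(x)=\log\frac{e^d+e^x}{e^d+e^{-x}}$. For $x>0$, (\ref{sub}) reduces to $(e^d-1)(e^x-1)>0$.

(c) Summing the stated inequality gives TC. Conversely, assume TC. Then $\lambda<\infty$ by (a).

The convex cone generated by the vectors $(x,b(x),\psi(x))$ is disjoint from $\{0\}\times(0,\infty)\times(-\infty,0)$. To see this, suppose a combination with coefficients $c_i>0$ at points $x_i$ lies in the latter set. Take $\lfloor Nc_i\rfloor$ copies of each $x_i$, and one further step of bounded size to make the sum zero. For large $N$ this sequence violates TC.

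Separating the two cones gives $(\alpha,\beta,\gamma)\ne0$ with $\beta,\gamma\ge0$ and
\[
\alpha x-\beta b(x)+\gamma\psi(x)\ge0\quad\text{for all }x.
\]
If $\gamma=0$, the left side is odd and so vanishes identically, contrary to Lemma \ref{nonlin}. So we may take $\gamma=1$. Dividing by $x$ and letting $x\to\pm\infty$ gives $\alpha=\beta\lambda$.
\end{proof}

\section{Proof of Theorem \ref{ratio}}\label{B}

Part (a) is proved in steps (ST1)--(ST3), and part (b) in (ST4). The upper bound in (a) follows from Theorem \ref{crit}.

Since $M\ge n$, the design contains a cycle. Every data set in $\Sc$ then has a passable cycle. If there is a win, close it up by a shortest return path. If all results are ties, take any cycle.

Let $C$ be a cycle, and let $\sigma$ assign results to the comparisons outside $C$. Write $[C,\sigma]$ for the event that the data agree with $\sigma$ and $C$ is passable. The objects of a passable cycle can all reach each other. Therefore
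\begin{equation}\label{inv}
[C,\sigma]\cup[-C,\sigma]\ \text{ lies either inside }\Sc\text{ or outside }\Sc .
\end{equation}

\medskip\noindent
(ST1) We first find a cycle which is passable in its more probable direction. Call $C$ \emph{favoured} if $b(C)\ge0$. Let $\mathcal A$ be the event that $\Sc$ occurs and some favoured cycle is passable.

\begin{lemma}\label{rev}
$P(\mathcal A)\ge\frac12P(\Sc)$.
\end{lemma}

The proof adapts to ties the usual uniqueness argument for minimum cost flows. For cycle reversals without ties, see \citet{Gi}.

\begin{proof}
Let $\omega(C,\sigma)$ be the member of $[C,\sigma]$ with no tie on $C$. Call $(C,\sigma)$ \emph{bad} if $\omega(C,\sigma)\in\Sc\setminus\mathcal A$.

The events $[C,\sigma]$ of the bad pairs cover $\Sc\setminus\mathcal A$. Indeed, take a data set in $\Sc\setminus\mathcal A$ and a passable cycle $C$ in it. Turning the ties on $C$ into wins along $C$ preserves $\Sc$ and creates no new passable cycle.

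For a bad pair we have $b(C)<0$. So $P([C,\sigma])\le P([-C,\sigma])$ by (\ref{meaning}), and $[-C,\sigma]\subseteq\mathcal A$ by (\ref{inv}). It remains to show that the events $[-C,\sigma]$ of different bad pairs are disjoint, for then $P(\Sc\setminus\mathcal A)\le P(\mathcal A)$.

Suppose $\omega'$ lies in $[-C_1,\sigma_1]$ and in $[-C_2,\sigma_2]$, where the two bad pairs differ. Then $C_1\ne C_2$. Regard cycles as unit flows on the design, and consider the non-zero circulation $\chi=C_1-C_2$. Put $\omega_1=\omega(C_1,\sigma_1)$.

On a comparison of $C_1$, the flow $\chi$ is zero or runs along $C_1$, and that direction is passable in $\omega_1$. On any other comparison, $\chi$ is zero or runs along $-C_2$. That direction is passable in $\omega'$, and $\omega_1$ agrees with $\omega'$ outside $C_1$.

By flow decomposition, $\chi$ is a non-empty sum of cycles which are passable in $\omega_1$. None of them is favoured. As $b$ is odd, it extends linearly to flows, and so $b(C_1)-b(C_2)<0$. Exchanging the two pairs gives the opposite inequality, a contradiction.
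\end{proof}

\noindent
(ST2) Next we obtain a positive score. Let $\E'$ be the event that EC 2 and EC 3 hold.

\begin{lemma}\label{pos}
Under TC, $P(\E')\ge\frac1{14}P(\mathcal A)$.
\end{lemma}

\begin{proof}
Fix an order of the favoured cycles. Partition $\mathcal A$ according to the first passable favoured cycle $C$ and the results $\sigma$ outside it. By (\ref{inv}), each part has the form $[C,\sigma]\cap\mathcal D$, where $\mathcal D$ says that no earlier favoured cycle is passable.

Condition on $[C,\sigma]$. Let $L$ be the length of $C$ and $T$ the number of ties on it. The $L$ tie indicators are independent. Both $\mathcal D$ and $\{T<L/2\}$ are decreasing events in these indicators, so they are positively correlated \citep{Ha}. Hence it suffices to prove $P(T<L/2)\ge\frac1{14}$ under this conditioning.

Put $k=\lceil L/2\rceil$, so that $T<L/2$ means $T\le k-1$. The steps of $C$ sum to zero, so TC gives $ET\le L/2\le k$. A sum of independent indicators has a median between $\lfloor ET\rfloor$ and $\lceil ET\rceil$ \citep{JS}. Thus $P(T\le k)\ge\frac12$.

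By Theorem \ref{when}(a), $\lambda d<\log2$. So the odds of a tie on each step are
\[
F(x+d)/F(x-d)-1\le e^{2\lambda d}-1\le3 .
\]
Each set of $k$ ties arises in $k$ ways by adding a tie to a set of $k-1$ ties. Hence
\[
kP(T=k)\le3(L-k+1)P(T=k-1)\le6kP(T=k-1).
\]
It follows that $\frac12\le P(T\le k)\le7P(T\le k-1)$.
\end{proof}

\noindent
(ST3) It remains to secure a tie.

\begin{lemma}\label{tie}
If $n\ge3$, then $P(\E)\ge p_2(0)P(\E')$.
\end{lemma}

\begin{proof}
A data set in $\E'\setminus\E$ is strongly connected and has no tie. If it has a passable cycle of length at least three, choose such a cycle. Otherwise every arc lies on a passable cycle of length two. As $n\ge3$, two different pairs then carry such cycles, and we choose one of them.

The chosen cycle has a step of size $x\le0$. Change this win into a tie. In both cases a cycle with positive score remains, so the new data are in $\E$. Their probability is larger by the factor $p_2(x)/p_3(x)$, which is at least $p_2(0)/p_3(0)$ because $\psi$ is increasing.

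The new data have exactly one tie, so they have at most two preimages. Therefore
\[
P(\E')\le\Bigl(1+\frac{2p_3(0)}{p_2(0)}\Bigr)P(\E)=\frac{P(\E)}{p_2(0)}.\qedhere
\]
\end{proof}

Since $p_2(0)=2F(d)-1$, Lemmas \ref{rev}--\ref{tie} prove (a).

\medskip\noindent
(ST4) A \emph{block} is a finite sequence of rational steps with sum zero.

\begin{lemma}\label{neg}
If TC fails, there is a block $B_-$ with $b(B_-)>0$ and $\psi(B_-)<0$.
\end{lemma}

\begin{proof}
The function $b$ is continuous and odd, and by Lemma \ref{nonlin} it is not additive. So some triple with sum zero has $\sum b>0$. Append this triple to sufficiently many copies of a sequence violating TC. Both inequalities are now strict, so they survive a small perturbation to rational steps with sum zero.
\end{proof}

Form a ring $C$ from $u$ copies of $B_-$. The strengths take values in a set which does not depend on $u$. Let $Q=P(C\text{ is passable})$, so $Q\le P(\Sc)$. The event $\E$ requires that $-C$ be passable, or that $C$ be passable with positive score. The first has probability $e^{-ub(B_-)}Q$. By Hoeffding's inequality, the second has probability at most $e^{-c'u}Q$ for some $c'>0$. This proves (b). \qed

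\section{Proofs of Theorem \ref{strong}, Corollary \ref{tutte} and Theorem \ref{main}(a)}\label{C}

(ST1) We first remove the ties. Consider a comparison of $i$ and $j$ with weights $w$ for a win of $i$, $w'$ for a win of $j$, and $t$ for a tie. If $t=0$, it is an edge with two weighted orientations. If $t>0$, replace it by a new vertex $z$ and four edges:
\begin{itemize}
\item two edges forced to be $i\to z$ and $j\to z$, with weight $1$ in this direction and $0$ in the other;
\item an edge with weight $t$ for $z\to j$ and weight $w'$ for $j\to z$;
\item an edge with weight $t$ for $z\to i$ and weight $w$ for $i\to z$.
\end{itemize}
Strong connectivity requires an arc out of $z$. The three remaining states allow passage from $i$ to $j$ only, from $j$ to $i$ only, or in both directions. Their weights are $tw$, $tw'$ and $t^2$. So the total weight is multiplied by the known factor $t$.

After clearing denominators, we have a multigraph with vertex set $V$ and $M'$ edges, and a non-negative integer weight for each direction of each edge. We must approximate the total weight of its strongly connected orientations. If the graph is not 2-edge-connected, this is zero. Otherwise, ignoring the weights, one strongly connected orientation can be found in polynomial time \citep{Ro}.

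\medskip\noindent
(ST2) Next we describe strong connectivity by a matroid. Let $\Gamma$ be the set of the $2M'$ half-edges. For $B\subseteq\Gamma$ and $S\subseteq V$, let $y_B(S)$ count the members of $B$ at vertices of $S$. Let $\iota(S)$ count the edges inside $S$. Define
\[
\mathcal B=\{B\subseteq\Gamma:\ |B|=M',\ y_B(S)\ge\iota(S)+1\text{ for all }\emptyset\ne S\subsetneq V\}.
\]
If $B$ is the set of heads of an orientation, then $y_B(S)-\iota(S)$ is the number of arcs entering $S$. So the orientation is strongly connected exactly when $B\in\mathcal B$. The next lemma is an instance of the construction of \citet{FT}. We give a direct proof.

\begin{lemma}\label{mat}
$\mathcal B$ is the set of bases of a matroid with a polynomial-time independence test.
\end{lemma}

\begin{proof}
We already know a member of $\mathcal B$. Let $B,B'\in\mathcal B$, and let $h\in B\setminus B'$ lie at the vertex $u$. If some member of $B'\setminus B$ lies at $u$, it can replace $h$. Otherwise $y_{B'}(u)<y_B(u)$.

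Call a non-empty proper set $S$ \emph{tight} if $y_B(S)=\iota(S)+1$. The function $\iota$ is supermodular. So if two tight sets contain $u$ and their union is not $V$, their intersection is tight. Hence the minimal tight sets $S_1,\dots,S_k$ containing $u$ have pairwise disjoint complements. Let $U$ be their intersection, with $U=V$ if $k=0$.

For each $l$ we have $y_{B'}(V\setminus S_l)\le y_B(V\setminus S_l)$, and therefore $y_{B'}(U)\ge y_B(U)$. As $u\in U$, some $v\in U$ has $y_{B'}(v)>y_B(v)$. Choose $h'\in B'\setminus B$ at $v$. Every tight set containing $u$ contains $v$, so $B-h+h'\in\mathcal B$. This is the exchange axiom.

To test whether a set $B$ of size $M'$ is in $\mathcal B$, try to match each edge to a distinct member of $B$ at one of its endpoints. If $B\in\mathcal B$, Hall's theorem gives such a matching. Any such matching defines an orientation with in-degrees $y_B$, and $B\in\mathcal B$ if and only if this orientation is strongly connected.

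To test whether $I$ is independent, start from the known basis $B$. While there is $h\in I\setminus B$, look for $h'\in B\setminus I$ with $B+h-h'\in\mathcal B$, and make this exchange. If $I$ is independent, such an $h'$ always exists, because $(I\cap B)+h$ extends to a basis inside $B+h$. So $I$ is independent exactly when the procedure ends with $I\subseteq B$.
\end{proof}

\noindent
(ST3) We encode the weights by counting paths, as is usual for permanents \citep{Va}. Let an edge have half-edges $h,h'$, and let $W_h$ be the weight of the direction with head $h$.

Take nodes $c_0,\dots,c_k$, where $k\ge1$ is the larger bit length of $W_h$ and $W_{h'}$. Put two parallel arcs from each $c_l$ to $c_{l+1}$, and a loop at each of $c_1,\dots,c_k$. Add a sink $s_h$, with an arc $c_l\to s_h$ whenever $2^l$ occurs in the binary expansion of $W_h$. There are exactly $W_h$ paths from $c_0$ to $s_h$. Add a sink $s_{h'}$ in the same way.

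The ground set consists of $\Gamma$ and all these arcs and loops, for all edges. We define two matroids on it.
\begin{itemize}
\item The first is the direct sum of the matroid of Lemma \ref{mat} and the partition matroid which chooses one arc or loop leaving each of $c_0,\dots,c_k$.
\item The second is the partition matroid which chooses one element entering each of $c_1,\dots,c_k,s_h,s_{h'}$. Here $h$ counts as entering $s_{h'}$, and $h'$ as entering $s_h$.
\end{itemize}
A common basis has $k+2$ elements belonging to the given edge, and $k+1$ of them are arcs or loops. So it contains exactly one of $h,h'$. If it contains $h$, the other elements form a path from $c_0$ to $s_h$ together with the loops off this path. There are $W_h$ such choices.

Thus the number of common bases equals the total weight of the strongly connected orientations. Theorem \ref{CLthm} gives the FPRAS.

For sampling, fix the results one at a time \citep{JVV}. Fixing a result means setting two weights to zero, so the total weight of each of the three extensions can be estimated by the FPRAS. Taking medians, make both the relative error and the failure probability at most $\varepsilon/(10M)$. Choose among the extensions in proportion to the estimates. The total variation error is at most $\varepsilon$. This proves Theorem \ref{strong}.

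\medskip\noindent
(ST4) We prove Corollary \ref{tutte}. Give weight $w=1/y$ to each win and $1-2w$ to each tie. For a connected graph $G$, a special case of the enumeration of \citet{BH} is
\[
P(\Sc)=(1-w)^{n-1}w^{M-n+1}\,T_G\Bigl(\frac{1-2w}{1-w},\frac1w\Bigr).
\]
So Theorem \ref{strong} applies. The Tutte polynomial is multiplicative over components, and each loop contributes a factor $y$. For a planar graph, the number of acyclic orientations is $T_G(2,0)=T_{G^*}(0,2)$.

\medskip\noindent
(ST5) We prove Theorem \ref{main}(a). Replace the outcome probabilities by rationals with relative error $\varepsilon'/M$. This changes the probability of every data set by a factor $e^{O(\varepsilon')}$. So Theorem \ref{strong} gives an FPRAS for $P(\Sc)$ and an approximate sampler for the data conditioned on $\Sc$. With two options $\E=\Sc$, and we are done.

Let $d>0$. If $M<n$ or the design is disconnected, then $P(\E)=0$. If $n=2$, then $\E$ says that all three results occur. In that case we count and sample by dynamic programming over the set of results seen so far.

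In the remaining cases, Theorem \ref{ratio}(a) gives $P(\E\mid\Sc)\ge c$, where $c=(2F(d)-1)/28$. Draw $O((c\varepsilon)^{-2})$ samples conditioned on $\Sc$, each with total variation error at most $c\varepsilon/10$. Test each for EC 1 and EC 3. This estimates $P(\E\mid\Sc)$ with relative error $\varepsilon/3$, with probability at least $0.9$. Multiplying by a sufficiently accurate estimate of $P(\Sc)$ gives the FPRAS. Returning the first evaluable sample gives the sampler. \qed

\section{Proof of Theorem \ref{main}(b)}\label{D}

We reduce from satisfiability. The formula is first encoded in a mixed graph, whose links are then replaced by long paths of comparisons. The first stage is a version of the hardness of detecting negative cycles in mixed graphs \citep{AP}. We prove the form that we need.

\medskip\noindent
(ST1) Besides $B_-$ from Lemma \ref{neg}, we need a block with positive expected score in both directions.

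\begin{lemma}
There is a rational $x$ with $\psi(x)+\psi(-x)>0$.
\end{lemma}

\begin{proof}
Evaluating the $p_k$ at $x$, we have
\[
\psi(x)+\psi(-x)=\frac{2(p_1p_3-p_2^2)}{(p_1+p_2)(p_2+p_3)}.
\]
Put $H(y)=-\log F(-y)$. For $x=y+d$ with $y>0$ we have $p_1=e^{-H(y+2d)}$, $p_3\ge\frac12$ and $p_2\le e^{-H(y)}$. If $p_1p_3\le p_2^2$ for all such $x$, then
\[
H(y+2d)-\log2\ge2\,(H(y)-\log2)>0 .
\]
So $H$ grows at least exponentially. But by computability, for integers $x>0$ the number $p_1(x)$ has a relative approximation with polynomially many bits. Thus $H$ grows at most polynomially, a contradiction. By continuity, $x$ can be taken rational.
\end{proof}

Let $B_+=(x,-x)$. Then $b(B_+)=0$, and the expected score is the same number $\nu_+>0$ in both directions. Write $\psi(B_-)=-\nu_-<0$. Below, constants depend only on $F$ and $d$.

\medskip\noindent
(ST2) Take a formula in conjunctive normal form with $J\ge1$ non-empty clauses. We build a mixed graph, called the \emph{skeleton}. Its arcs and undirected edges are called \emph{links}.

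The skeleton has \emph{hubs} $h_0,\dots,h_J$ and a root $r$. Two occurrences of literals \emph{conflict} if one literal is the negation of the other. For each conflicting pair, take an undirected edge on two new vertices, and assign its two directions to the two occurrences.

For each occurrence in clause $j$, make a \emph{route} from $h_{j-1}$ to $h_j$. The route crosses the edges of all conflicts of this occurrence, in any order and in the assigned directions. New arcs join $h_{j-1}$ to the first edge, each edge to the next, and the last edge to $h_j$. An occurrence without conflicts gets a single arc.

Finally, add the \emph{closing arc} $h_J\to h_0$, and arcs $r\to v$ and $v\to r$ for all $v\ne r$. The arcs alone make the skeleton strongly connected.

Give value $2$ to each undirected edge and value $1$ to the closing arc. The value of any other arc is minus the number of its endpoints which are not hubs. Cycles of the skeleton are simple and follow arcs in their direction.

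\begin{lemma}\label{skel}
If the formula is satisfiable, some cycle of the skeleton has value $1$. Otherwise every cycle has value at most $-1$.
\end{lemma}

\begin{proof}
A \emph{defect} of a cycle is a vertex, other than a hub, at which the cycle uses two arcs. The undirected edges are vertex-disjoint. So the value $2$ of a used edge cancels against the two arc ends next to it. Hence the value of a cycle is
\[
\mathbf 1\{\text{the closing arc is used}\}-2\cdot(\text{number of defects}).
\]
A cycle with a defect has value at most $-1$.

A cycle without defects avoids $r$, and it follows each route that it enters to the end. So it consists of the closing arc and one route for each clause. No edge is used twice, so the corresponding occurrences do not conflict, and the formula is satisfiable. Conversely, choosing one true occurrence in each clause gives such a cycle.
\end{proof}

\noindent
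(ST3) Now we construct the design. Let $\ell$ be the number of links. We may assume that $\ell$ is large. Put $\Lambda=\ell^k$, where $k\ge4$ is fixed so that $(k+1)(1-\delta)<k-2$.

All vertices of the skeleton get strength $0$. Replace each link by a path of new objects whose steps form a concatenation of blocks, as follows. Fix an integer $\kappa\ge3/\nu_-$.
\begin{itemize}
\item An undirected edge gets $2\Lambda/\nu_++O(1)$ copies of $B_+$. Call either direction forward.
\item An arc of value $g\in\{-2,-1,0,1\}$ gets $\kappa\Lambda$ copies of $B_-$ and $(g+\kappa\nu_-)\Lambda/\nu_++O(1)$ copies of $B_+$. These are laid out in the direction of the arc, which we call forward.
\end{itemize}
The numbers of copies can be computed in polynomial time. Each path has length $O(\Lambda)$, so $M=O(\ell^{k+1})$. No pair is compared twice. Each block returns to strength $0$, so the strengths come from a fixed finite set.

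The \emph{allowed} directions are both directions of an undirected edge and the forward direction of an arc. Consider the path of a link $e$ of value $g$. Let $Q_e$ be the probability that it is passable forwards. By (\ref{meaning}), the probability that it is passable backwards is $Q_e$ for an edge and $e^{-\kappa\Lambda b(B_-)}Q_e$ for an arc. Given that it is passable in an allowed direction, its score is a sum of $O(\Lambda)$ independent signs with mean $g\Lambda+O(1)$.

Call the path \emph{typical} if it is passable in an allowed direction with score within $\Lambda/(2\ell)$ of $g\Lambda$. Put $\eta=2\exp(-c\Lambda/\ell^2)$ for a small constant $c>0$. Hoeffding's inequality and the probabilities above give
\begin{align}
P(\text{typical in a given allowed direction})&\ge(1-\eta)Q_e,\label{e1}\\
P(\text{passable in some direction})&\le2Q_e,\label{e2}\\
P(\text{passable in some direction, but not typical})&\le2\eta Q_e.\label{e3}
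\end{align}

A typical path does not consist of ties only. For an edge, its score is positive. For an arc, its length is at least $\kappa\Lambda\nu_-\ge3\Lambda$, while its score exceeds $-3\Lambda$. So a typical path is passable in exactly one direction.

\medskip\noindent
(ST4) We estimate $P(\E)$ in terms of $Q=\prod_eQ_e$.

On the event $\Sc$, every path is passable in some direction. Otherwise it would contain two wins in opposite directions. The objects between them would then have no incoming arc or no outgoing arc. Different paths are independent, so (\ref{e2}) and (\ref{e3}) give
\begin{equation}\label{atyp}
P(\Sc\text{ occurs and some path is not typical})\le\ell\,2^\ell\eta\,Q .
\end{equation}

Suppose all paths are typical. Then every passable cycle of the design comes from a cycle of the skeleton. Its score differs by at most $\Lambda/2$ from $\Lambda$ times the value of that cycle. If the formula is unsatisfiable, Lemma \ref{skel} shows that EC 3 fails. In this case (\ref{atyp}) gives
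\begin{equation}\label{no}
P(\E)\le\ell\,2^\ell\eta\,Q .
\end{equation}

If the formula is satisfiable, take a skeleton cycle of value $1$. Choose an allowed direction for every link, agreeing with this cycle. Suppose all paths are typical in the chosen directions. Then EC 2 and EC 3 hold. So does EC 1, because the paths at $r$ have negative score. By (\ref{e1}),
\begin{equation}\label{yes}
P(\E)\ge(1-\eta)^\ell Q\ge Q/2 .
\end{equation}

\noindent
(ST5) The number $Q$ can be computed within a factor $2$ in polynomial time. The ratio of the bounds (\ref{yes}) and (\ref{no}) is at least $\exp(c'\ell^{k-2})$ for some $c'>0$, whereas $M^{1-\delta}=o(\ell^{k-2})$. So an approximation of $P(\E)$ within a factor $\exp(M^{1-\delta})$ decides satisfiability.

Finally, suppose there is a polynomial-time sampler with total variation error at most $1/2$. Run it, and accept if its output is evaluable and all paths are typical. This test takes polynomial time. By (ST4), an unsatisfiable formula is never accepted. For a satisfiable formula, (\ref{atyp}) and (\ref{yes}) show that all paths are typical with probability $1-o(1)$ given $\E$. So the formula is accepted with probability at least $\frac12-o(1)$, and $\mathrm{NP}=\mathrm{RP}$. \qed

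\end{document}
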